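# An Optimal Rounding Algorithm for Non-submodular Functions with a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when a point of a matroid polytope is rounded for an objective that is not submodular. For monotone functions with generic submodularity ratio $\gamma$, the best possible factor is exactly $e\gamma/(1+(e-1)\gamma)$. One rounding algorithm attains it, up to an arbitrarily small error, for all $\gamma$ and all such functions at once. It never evaluates the objective, so it adds no adaptive rounds. Under the weaker submodularity ratio $\hat\gamma$ of Das and Kempe, the same algorithm shows that the integrality gap of the multilinear relaxation is $1+\Theta((1-\hat\gamma)/\hat\gamma)$. The exact factor follows from an inequality for arbitrary set functions, which also implies both lossless submodular rounding and optimal contention resolution.

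**Keywords:** Non-submodular optimization · Matroid constraint · Submodularity ratio · Dependent rounding · Integrality gap

## 1 Introduction

The standard route to maximizing a submodular function $f$ over a matroid has two steps [4]. One first finds a point $x$ of the matroid polytope at which the multilinear extension $F$ is large. One then rounds $x$ to an independent set. Pipage rounding [4] and swap rounding [5] lose nothing in the second step, and contention resolution [6] keeps a factor $1-1/e$. Since rounding needs no values of $f$, any method for the first step becomes a method for the discrete problem. The low-adaptivity algorithm of Balkanski et al. [1] is an example.

Many objectives in subset selection and experimental design are only close to submodular. Closeness is usually measured by the submodularity ratio $\hat\gamma$ of Das and Kempe [9], or by the more restrictive generic submodularity ratio $\gamma$. The first step extends well to such functions, but the second has been an obstacle. Gong et al. [13] obtained a fractional guarantee of $1-e^{-\gamma}-o(1)$ and rounded by contention resolution, keeping a factor $\gamma(1-1/e)$. To our knowledge this is the best known rounding guarantee in terms of $\gamma$, and it does not tend to 1 as $\gamma\to1$. We know of no rounding guarantee in terms of $\hat\gamma$ alone.

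Other work avoids the multilinear rounding step. Chen et al. [7] analyze a randomized greedy algorithm, Zhang et al. [16] use a different relaxation for partition constraints, and Fu et al. [11] use exchanges guided by the objective.

Sun et al. [15] carry the adaptive sequencing method of [1] over to the generic ratio. Their output is fractional, and they assert that the methods of [5,6] round it at almost no loss. The guarantees in [5,6], however, assume submodularity. This raises the question answered here: what does rounding cost when $f$ is not submodular?

### 1.1 Our Contribution

For every matroid and every point $x$ of its base polytope, we construct a distribution $\nu_x$ on bases with marginals $x$. It does not depend on the objective. For monotone objectives this covers the whole matroid polytope, since any point can first be raised to the base polytope.

**Theorem 1.1.** *Let $A\sim\nu_x$. Every monotone $f\ge0$ with generic submodularity ratio $\gamma\in(0,1]$ satisfies*
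$$\mathbb E f(A)\ \ge\ \rho(\gamma)F(x),\qquad \rho(\gamma)=\frac{e\gamma}{1+(e-1)\gamma}.$$
*For each $\gamma$, no larger factor holds, even for the best independent set of a rank-one matroid. Thus the worst-case integrality gap of the multilinear relaxation over matroids is exactly $1+\frac{1-\gamma}{e\gamma}$.*

At $\gamma=0.9$, for example, the optimal factor is $0.96$, while the earlier guarantee is $0.57$. The near-lossless rounding asserted in [15] is impossible for fixed $\gamma<1$, but the loss vanishes at the rate $(1-\gamma)/e$.

The same distribution handles the Das–Kempe ratio, under which a marginal value can grow by an unbounded factor.

**Theorem 1.2.** *Let $A\sim\nu_x$. Every monotone $f\ge0$ with submodularity ratio $\hat\gamma\in(0,1]$ satisfies*
$$\mathbb E f(A)\ \ge\ \max\left\{1-(1-\hat\gamma)^{\hat\gamma},\ \hat\gamma/11\right\}F(x).$$
*The worst-case integrality gap lies between $1+(1-\frac1e)\frac{1-\hat\gamma}{\hat\gamma}$ and $1+21\,\frac{1-\hat\gamma}{\hat\gamma}$.*

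Theorem 1.1 is a case of an inequality with no hypothesis on $f$. Let $d_j(S)$ be the largest amount by which the marginal value of $j$ at a superset of $S$ exceeds its marginal value at a subset of that superset (Definition 2.2).

**Theorem 1.3.** *Let $A\sim\nu_x$, order $A$ uniformly at random, and let $A_{<a}$ be the set of predecessors of $a$. Every $f:2^N\to\mathbb R$ satisfies*
$$F(x)-\mathbb E f(A)\ \le\ \frac1e\,\mathbb E\sum_{a\in A}d_a(A_{<a}).$$

For submodular $f$ the right side is zero, which recovers lossless rounding. If marginal values grow by at most $\delta$, as in the additive model of Krause and Cevher [14], the loss is at most $\delta k/e$ in rank $k$. The theorem also shows that one distribution can play the roles of both tools invoked in [15].

**Corollary 1.1.** *Let $R$ contain each element $j$ independently with probability $x_j$. Then $R$ and $A\sim\nu_x$ can be coupled so that $\Pr[j\in A\mid j\in R]\ge1-1/e$ whenever $x_j>0$.*

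So $R\mapsto R\cap A$ is a contention resolution scheme with the optimal constant of [6], and $A$ itself is a lossless rounding. Finally, the rounding is efficient.

**Theorem 1.4.** *For every $\varepsilon>0$, Algorithm 2 runs in time polynomial in $n$ and $1/\varepsilon$, never evaluates $f$, and returns a base with marginals $x$. The base satisfies the rounding inequalities of Theorems 1.1–1.3 up to an additive error $\varepsilon\max_S|f(S)|$.*

*In particular, for normalized monotone $f$ with generic ratio $\gamma$, an $r$-adaptive algorithm that finds a fractional point of value at least $\alpha\cdot\mathtt{OPT}$ yields an $r$-adaptive algorithm that finds an independent set of expected value at least $(\rho(\gamma)\alpha-\varepsilon)\mathtt{OPT}$.*

These results apply to any given fractional point and to any number of objectives simultaneously. We do not claim better ratios than the direct sequential algorithms for a single objective.

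### 1.2 Technical Overview

The distribution $\nu_x$ is a stationary law of a random walk on bases. An outside element $b$ enters at rate $x_b$, and an inside element $a$ leaves at rate $1-x_a$. Along the segment $p\mathbf 1_A+(1-p)x$, stationarity expresses the rounding loss exactly, as an integral of mixed derivatives of $F$ over the exchanged pairs.

Bounding each derivative separately leads to the constant $\int_0^1p\,dp=1/2$, which is not optimal. Instead we treat all possible replacements of $a$ together. When coordinates are small, the number of them present in a sample is Poisson with mean $1-p$. Together they can raise the marginal value of $a$ by at most its defect. This saves a factor $e^{-(1-p)}$, and $\int_0^1pe^{-(1-p)}dp=1/e$. Large coordinates leave a remainder, which a second use of stationarity charges to the entering elements.

Several ingredients come from earlier work. The walk is an objective-free, time-homogeneous version of the Poisson exchange process of Ganz Rozenman et al. [12], which is also used in [11]. Evaluating $f$ on random subsets of a base goes back to Filmus and Ward [10]. Comparing distributions through a generator is Stein's method in the form given by Barbour [2].

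### 1.3 Organization

Section 2 fixes notation, and Sect. 3 describes the algorithm. Section 4 states the lemmas and derives the theorems from them. Section 5 concludes. All lemmas of Sect. 4 are proved in the appendix.

## 2 Preliminaries

Let $N$ be a ground set of size $n$. Write $f_S(\Omega)=f(S\cup\Omega)-f(S)$ and $f_S(j)=f_S(\{j\})$, and let $\|f\|=\max_S|f(S)|$. We call $f$ *normalized* if $f(\emptyset)=0$. An algorithm is *$r$-adaptive* if its queries to $f$ form $r$ batches, each depending only on the answers to earlier batches. As in [15], matroid queries are not counted.

For $y\in[0,1]^N$, the random set $R(y)$ contains each $j$ independently with probability $y_j$. The multilinear extension is $F(y)=\mathbb Ef(R(y))$. Its partial derivatives are written $\partial_aF$ and $\partial_{ab}F$, and $\partial_aF(y)=\mathbb Ef_{R(y)-a}(a)$.

**Definition 2.1.** *Let $f$ be monotone. Its **generic submodularity ratio** is the largest $\gamma\le1$ with $f_S(j)\ge\gamma f_T(j)$ for all $S\subseteq T\subseteq N-j$. Its **submodularity ratio** is the largest $\hat\gamma\le1$ with $\sum_{j\in\Omega\setminus S}f_S(j)\ge\hat\gamma f_S(\Omega)$ for all $S,\Omega\subseteq N$.*

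Telescoping gives $\hat\gamma\ge\gamma$. The continuous generic ratio of [15] is defined by $\partial_jF(y)\ge\gamma\,\partial_jF(y')$ for $y\le y'$. It equals $\gamma$, because the samples can be coupled so that $R(y)\subseteq R(y')$.

**Definition 2.2.** *For any $f$, the **defect** of $j$ at $S$ is*
$$d_j(S)=\max\{f_{T'}(j)-f_T(j):\ T\subseteq T'\subseteq N-j,\ \ S-j\subseteq T'\}.$$
*Its multilinear extension is denoted by $D_j$.*

**Proposition 2.1.**

(a) *$d_j$ and $D_j$ are nonnegative, nonincreasing, and independent of coordinate $j$.*

(b) *$f_T(j)-f_S(j)\le d_j(T)$ for all $S\subseteq T\subseteq N-j$.*

(c) *If $f$ is monotone with generic ratio $\gamma>0$, then $d_j(S)\le\frac{1-\gamma}{\gamma}f_S(j)$ for $j\notin S$.*

*Proof.* Parts (a) and (b) are immediate. For (c), the sets in Definition 2.2 satisfy $f_{T'}(j)-f_T(j)\le(1-\gamma)f_{T'}(j)\le\frac{1-\gamma}{\gamma}f_S(j)$. □

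Let $\mathcal M$ be a matroid on $N$ of rank $k\ge1$, given by an independence oracle, with its loops deleted. Its *polytope* and *base polytope* are the convex hulls of the indicator vectors of its independent sets and of its bases. Let $\mathtt{OPT}$ be the largest value of an independent set. The *integrality gap* is the maximum of $F(x)/\mathtt{OPT}$ over the polytope.

We use the following exchange theorem.

**Proposition 2.2 (Brualdi [3]).** *For any bases $A,B$ there is a bijection $\sigma_{A,B}:A\to B$, equal to the identity on $A\cap B$, such that $A-a+\sigma_{A,B}(a)$ is a base for every $a\in A$.*

Such a bijection can be found by bipartite matching. We fix a deterministic rule for choosing it.

## 3 The Rounding Algorithm for Non-submodular Set Functions

The input is a convex combination of bases $x=\sum_i\lambda_i\mathbf 1_{B_i}$. Continuous greedy algorithms supply such a combination, and in general one can be computed in polynomial time [8]. A combination of independent sets is converted by extending each set to a base, which does not decrease $F$ when $f$ is monotone.

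**Algorithm 1.** Random Exchange

**Input:** a base $A$

1. Draw $B=B_i$ with probability $\lambda_i$.
2. Draw $a\in A$ uniformly at random.
3. Return $A-a+\sigma_{A,B}(a)$.

Algorithm 1 defines a finite Markov chain on the bases. We let $\nu_x$ be any stationary distribution of this chain. We need no bound on its mixing time, because stopping at a random time gives all the stationarity that the analysis uses.

**Algorithm 2.** Exchange Rounding

**Input:** $x=\sum_i\lambda_i\mathbf 1_{B_i}$ and $\varepsilon>0$

1. Set $L=\lceil4(n+1)k^2/\varepsilon\rceil$ and draw $\tau\in\{0,\dots,L-1\}$ uniformly.
2. Draw $A=B_i$ with probability $\lambda_i$.
3. Repeat $\tau$ times: $A\leftarrow$ Random Exchange$(A)$.
4. Return $A$.

For a base $A$ and elements $a\in A$, $b\notin A$, put $\pi_{ab}=\Pr_B[\sigma_{A,B}(a)=b]$. These numbers depend on $A$. Write $s_j=1-x_j$. Since $\sigma_{A,B}$ matches $A\setminus B$ with $B\setminus A$,
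$$\sum_{b\notin A}\pi_{ab}=s_a,\qquad\sum_{a\in A}\pi_{ab}=x_b.\tag{1}$$
From now on, $\sum_{a,b}$ ranges over $a\in A$ and $b\notin A$. For a function $g$ on bases, define
$$\mathcal Lg(A)=\sum_{a,b}\pi_{ab}\,\bigl(g(A-a+b)-g(A)\bigr).$$
One step changes $g$ by $\mathcal Lg(A)/k$ in expectation. Hence
$$\mathbb E_{A\sim\nu_x}\mathcal Lg(A)=0\quad\text{for every }g.\tag{2}$$
For $g(A)=1_{j\in A}$, equation (1) gives $\mathcal Lg(A)=x_j-1_{j\in A}$. So $\nu_x$ has marginals $x$, and so does every iterate of Algorithm 2.

## 4 Analysis

Unless stated otherwise, $A\sim\nu_x$. The first lemma applies (2) to multilinear functions.

**Lemma 4.1.** *Let $G$ be multilinear, let $0<p\le1$, fix $z\in[0,1-p]^N$, and put $y=p\mathbf 1_A+z$. Then*
$$\mathbb E\langle\nabla G(y),x-\mathbf 1_A\rangle=\mathbb E\sum_{a,b}\pi_{ab}\bigl(\partial_bG(y)-\partial_aG(y)\bigr)=p\,\mathbb E\sum_{a,b}\pi_{ab}\,\partial_{ab}G(y).$$

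In the next two lemmas, $f$ is arbitrary and
$$0<p<1,\qquad q=1-p,\qquad y=p\mathbf 1_A+qx,\qquad\mu_j(t)=\mathbb E\bigl[1_{j\in A}D_j(t\mathbf 1_A)\bigr].$$
Each $\mu_j$ is nonnegative and nonincreasing on $[0,1]$. We divide every mixed derivative between its two elements. The leaving element $a$ is charged the fraction $1-y_b$.

**Lemma 4.2.** *For every base $A$ and every $a\in A$,*
$$\sum_{b\notin A}\pi_{ab}(1-y_b)\,\partial_{ab}F(y)\ \le\ s_ae^{-qs_a}D_a(p\mathbf 1_A).$$

The entering element $b$ is charged the remaining fraction $y_b$. This charge arises while $b$ is outside $A$, whereas $\mu_b$ concerns bases containing $b$. Stationarity connects the two.

**Lemma 4.3.** *For every $b\in N$ and $0<\theta\le p$,*
$$\mathbb E\Bigl[1_{b\notin A}\sum_{a\in A}\pi_{ab}\,y_b\,\partial_{ab}F(y)\Bigr]\ \le\ x_b(qs_b+\theta)\,\mu_b(\theta).$$

With a suitable $\theta$, the two charges of an element add up to at most $1/e$, whatever its coordinate.

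**Lemma 4.4.** *Let $\xi\in[0,1]$, $s=1-\xi$ and $\theta(p)=\frac38p^2$. Every nonincreasing $\mu:[0,1]\to\mathbb R_{\ge0}$ satisfies*
$$\int_0^1\Bigl[p\,s\,e^{-(1-p)s}\mu(p)+p\,\xi\bigl((1-p)s+\theta(p)\bigr)\mu(\theta(p))\Bigr]dp\ \le\ \frac1e\int_0^1\mu(t)\,dt.$$

*Proof of Theorem 1.3.* As $p$ goes from 0 to 1, the quantity $\mathbb EF(y)$ goes from $F(x)$ to $\mathbb Ef(A)$, with derivative $\mathbb E\langle\nabla F(y),\mathbf 1_A-x\rangle$. Lemma 4.1 therefore gives
$$F(x)-\mathbb Ef(A)=\int_0^1p\ \mathbb E\sum_{a,b}\pi_{ab}\,\partial_{ab}F(y)\,dp.\tag{3}$$
Write $\pi_{ab}=\pi_{ab}(1-y_b)+\pi_{ab}y_b$. Apply Lemma 4.2 to the first part and Lemma 4.3, with $\theta=\frac38p^2$, to the second. Then apply Lemma 4.4 to each element $j$, with $\xi=x_j$ and $\mu=\mu_j$. This yields
$$F(x)-\mathbb Ef(A)\le\frac1e\sum_j\int_0^1\mu_j(t)\,dt=\frac1e\,\mathbb E\sum_{a\in A}\int_0^1D_a(t\mathbf 1_A)\,dt.$$
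Generate the order of $A$ by independent uniform labels in $[0,1]$. Given that $a$ has label $t$, the set $A_{<a}$ is distributed as $R(t\mathbf 1_A)-a$. So the last integral equals $\mathbb E[d_a(A_{<a})\mid A]$. □

*Proof of Corollary 1.1.* Over all couplings, the vectors $(\Pr[j\in R\setminus A])_{j\in N}$ form a compact convex set. We need one that is at most $x/e$. By separation, it suffices to show, for each $w\in\mathbb R^N_{\ge0}$, that the minimum of $\mathbb E\,w(R\setminus A)$ over couplings is at most $\langle w,x\rangle/e$.

By linear programming duality, this minimum equals $\mathbb Eu(R)-\mathbb Ev(A)$ for some $u,v:2^N\to\mathbb R$ with $u(S)-v(T)\le w(S\setminus T)$ for all $S,T$. Put
$$f(S)=\min_T\bigl(v(T)+w(S\setminus T)\bigr).$$
Then $u\le f\le v$ and $0\le f_S(j)\le w_j$, so $d_j\le w_j$. By Theorem 1.3, the minimum is at most $F(x)-\mathbb Ef(A)\le\mathbb E\,w(A)/e=\langle w,x\rangle/e$. □

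Under the Das–Kempe ratio, Proposition 2.1(c) is unavailable, and we work with Lemma 4.1 directly. The first bound is effective when $\hat\gamma$ is near 1.

**Lemma 4.5.** *If $f\ge0$ is monotone with submodularity ratio $\hat\gamma>0$, then*
$$\mathbb Ef(A)\ge F(\hat\gamma x)\ge\bigl(1-(1-\hat\gamma)^{\hat\gamma}\bigr)F(x).$$

For small $\hat\gamma$, we first show that the coordinates outside $A$ may be capped at $1/2$.

**Lemma 4.6.** *Let $\bar y_j=1$ for $j\in A$ and $\bar y_j=\min\{x_j,\frac12\}$ for $j\notin A$. Every monotone $f$ satisfies $\mathbb EF(\bar y)\ge F(x)$.*

The cap lets us couple a sample of value at least $F(x)$ with a constant fraction of $A$, in such a way that no sampled element displaces a member of that fraction.

**Lemma 4.7.** *If $f\ge0$ is monotone with submodularity ratio $\hat\gamma>0$, then $\mathbb Ef(A)\ge\hat\gamma F(x)/11$.*

*Proof of Theorem 1.2.* Lemmas 4.5 and 4.7 give the rounding inequality. Put $\kappa=(1-\hat\gamma)/\hat\gamma$. If $\hat\gamma\le\frac12$, then $\kappa\ge1$ and the gap is at most $11/\hat\gamma=11+11\kappa\le1+21\kappa$. If $\hat\gamma\ge\frac12$, we use
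$$(1-\hat\gamma)^{\hat\gamma}\le e^{1/e}(1-\hat\gamma)\le\tfrac32(1-\hat\gamma).$$
The gap is then at most $1+6(1-\hat\gamma)\le1+21\kappa$.

For the lower bound, take the rank-one uniform matroid and $x_j=1/n$. Let $f(S)=\hat\gamma$ if $|S|=1$, and $f(S)=|S|$ otherwise. The marginal values at sets of sizes $0,1,2,3,\dots$ are $\hat\gamma,\,2-\hat\gamma,\,1,\,1,\dots$, so the submodularity ratio is $\hat\gamma$. We have $\mathtt{OPT}=\hat\gamma$ and $F(x)\to1-(1-\hat\gamma)/e$ as $n\to\infty$. The quotient tends to $1+(1-1/e)\kappa$. □

We can now prove the main theorem.

*Proof of Theorem 1.1.* By Proposition 2.1(c) and telescoping,
$$\sum_{a\in A}d_a(A_{<a})\le\frac{1-\gamma}{\gamma}\sum_{a\in A}f_{A_{<a}}(a)\le\frac{1-\gamma}{\gamma}f(A).$$
Theorem 1.3 gives $F(x)\le\bigl(1+\frac{1-\gamma}{e\gamma}\bigr)\mathbb Ef(A)=\mathbb Ef(A)/\rho(\gamma)$.

For tightness, take the rank-one uniform matroid and $x_j=1/n$. Let $f(\emptyset)=0$ and $f(S)=\gamma+|S|-1$ for $S\neq\emptyset$. Marginal values are $\gamma$ at the empty set and 1 elsewhere, so the generic ratio is $\gamma$. We have $\mathtt{OPT}=\gamma$ and $F(x)=\gamma+(1-\gamma)(1-1/n)^n$. Hence $\mathtt{OPT}/F(x)\to\rho(\gamma)$. □

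It remains to pass from $\nu_x$ to the algorithm.

*Proof of Theorem 1.4.* The running time and the marginals follow from Sect. 3. Let $A_0,A_1,\dots$ be the iterates and $A=A_\tau$ the output. Telescoping gives
$$|\mathbb E\,\mathcal Lg(A)|=\frac kL\,\bigl|\mathbb Eg(A_L)-\mathbb Eg(A_0)\bigr|\le\frac kL(\max g-\min g).$$
The appendix uses (2) directly in only two places.

- In Lemma 4.1, the test function is $G(p\mathbf 1_A+z)/p$, always with $|G|\le\|f\|$ on the cube. Its range has length at most $4k\|f\|$.
- In Lemma 4.3, the test functions take values in $[0,4\|f\|]$.

So both lemmas hold for the output with additive error at most $\eta=4k^2\|f\|/L$. In Theorem 1.3, equation (3) contributes $\eta$ and the $n$ uses of Lemma 4.3 contribute $n\eta$. Theorem 1.1 inherits this error. In Lemmas 4.5–4.7, each lower bound on a derivative changes by at most $\eta$ and is integrated over an interval of length at most 1. All errors are therefore at most $(n+1)\eta\le\varepsilon\|f\|$.

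For the last statement, normalized monotone $f$ satisfies $\|f\|=f(N)\le\sum_jf(\{j\})/\gamma\le n\,\mathtt{OPT}/\gamma$. Run Algorithm 2 with accuracy $\varepsilon\gamma/n$. □

## 5 Conclusions

Rounding over a matroid keeps exactly the factor $e\gamma/(1+(e-1)\gamma)$ in the worst case under the generic submodularity ratio. No matroid is worse than rank one, and one objective-free algorithm is optimal for every $\gamma$. This supplies the rounding step for continuous methods such as those of [13,15], at no cost in adaptivity. Under the Das–Kempe ratio we have determined the excess of the integrality gap over 1 up to an absolute constant, and its exact value remains open.

## Appendix

**Proof of Lemma 4.1.** The first equality holds for each $A$ by (1). For the second, take $g(A)=G(p\mathbf 1_A+z)/p$. Multilinearity gives
$$g(A-a+b)-g(A)=\partial_bG(y)-\partial_aG(y)-p\,\partial_{ab}G(y).$$
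Now apply (2). □

**Proof of Lemma 4.2.** If $s_a=0$, both sides vanish. Otherwise let $b_1,b_2,\dots$ be independent elements with law $\pi_{ab}/s_a$. Let $J$ be an independent Poisson variable with mean $qs_a\le1$.

The set $\{b_1,\dots,b_J\}$ contains the elements $b\notin A$ independently, with probabilities
$$1-e^{-q\pi_{ab}}\le q\pi_{ab}\le qx_b=y_b.$$
Hence there is a further independent sample $R'\subseteq N-a$, with independent coordinates, such that $R=R'\cup\{b_1,\dots,b_J\}$ is distributed as $R(y)-a$. Each $c\in A-a$ lies in $R'$ with probability $y_c\ge p$.

Put $h_i=\mathbb Ef_{R'\cup\{b_1,\dots,b_i\}}(a)$. By Proposition 2.1(a) and (b),
$$h_i-h_0\le\mathbb E\,d_a(R')\le D_a(p\mathbf 1_A).$$
For each $b\notin A$ we have $\mathbb E[f_{R+b}(a)-f_R(a)]=(1-y_b)\,\partial_{ab}F(y)$. With $P_i=\Pr[J=i]$, the left side of the lemma therefore equals
$$s_a\,\mathbb E[h_{J+1}-h_J]=s_a\sum_{i\ge1}(P_{i-1}-P_i)(h_i-h_0).$$
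The coefficients $P_{i-1}-P_i$ are nonnegative because $P_i/P_{i-1}=qs_a/i\le1$. Their sum is $P_0=e^{-qs_a}$. □

**Proof of Lemma 4.3.** Suppose $b\notin A$ and let $R=R(y)-b$. By Proposition 2.1,
$$\partial_{ab}F(y)=\mathbb E[f_{R+a}(b)-f_{R-a}(b)]\le\mathbb E\,d_b(R+a)\le D_b(y).$$
By (1) and $y_b=qx_b$, the left side of the lemma is at most $x_b\,qW$, where
$$W=x_b\,\mathbb E[1_{b\notin A}D_b(y)].$$
It remains to prove $qW\le(qs_b+\theta)\mu_b(\theta)$.

For $t\in[0,q]$, use the test function
$$g_t(A)=1_{b\in A}\,D_b(\theta\mathbf 1_A+tx).$$

*Case $b\notin A$.* Only exchanges that insert $b$ contribute. Since $D_b$ ignores coordinate $b$ and $\theta\mathbf 1_{A-a}+tx\le y$, we get $\mathcal Lg_t(A)\ge x_bD_b(y)$.

*Case $b\in A$.* The exchanges that remove $b$ contribute $-s_bg_t(A)$ in total. Consider an exchange of some $a\ne b$ for $c\notin A$. Lowering coordinate $a$ cannot decrease $D_b$, so $g_t$ changes by at least $\theta\,\partial_cD_b(\theta\mathbf 1_A+tx)$. All partial derivatives of $D_b$ are nonpositive, and $\sum_{a\ne b}\pi_{ac}\le x_c$. These exchanges therefore contribute at least
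$$\theta\sum_{c\in N}x_c\,\partial_cD_b(\theta\mathbf 1_A+tx)=\theta\,\frac{d}{dt}g_t(A).$$

Combining the cases with (2),
$$W\le s_b\,\mathbb Eg_t(A)-\theta\,\frac d{dt}\mathbb Eg_t(A).$$
Integrate over $t\in[0,q]$ and use $0\le\mathbb Eg_t(A)\le\mathbb Eg_0(A)=\mu_b(\theta)$. □

**Proof of Lemma 4.4.** Both sides are linear in $\mu$. By the layer-cake decomposition, it suffices to take $\mu=1_{[0,t]}$ with $0<t\le1$. Let $I_1(t)$ and $I_2(t)$ be the integrals of the two terms. We must show $I_1(t)+I_2(t)\le t/e$.

Substituting $p=tv$ gives $I_1(t)\le t^2\beta$, where
$$\beta=I_1(1)=1-\int_0^1e^{-us}\,du.$$
As a function of $s$, $\beta$ is concave. Its tangents at $s=0$ and $s=1$ give
$$\beta\le\frac s2,\qquad\beta\le\frac1e-\Bigl(1-\frac2e\Bigr)\xi.\tag{4}$$

First let $t=\frac38v^2$ with $0<v\le1$. Then
$$I_2(t)=\xi s\Bigl(\frac{v^2}2-\frac{v^3}3\Bigr)+\frac3{32}\xi v^4.$$
Using (4), $\xi s\le\frac14$ and $\xi+s=1$, we obtain
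$$\frac{t^2\beta+I_2(t)}t\le\xi s\Bigl(\frac43-\frac89v\Bigr)+\Bigl(\frac\xi4+\frac{3s}{16}\Bigr)v^2\le\frac13-\frac29v+\frac14v^2\le\frac{13}{36}<\frac1e.$$

Now let $\frac38\le t\le1$. Here $I_2(t)$ is the constant $c=\xi(\frac s6+\frac3{32})\le\frac{25}{96}\xi$. The function $t^2\beta+c-t/e$ is convex in $t$. It is negative at $t=\frac38$ by the previous paragraph. It is nonpositive at $t=1$ by (4), because $\frac{25}{96}<1-\frac2e$. So it is nonpositive on the whole interval. □

**Proof of Lemma 4.5.** Put $\kappa=(1-\hat\gamma)/\hat\gamma$. In this proof $p,q\ge0$ are separate variables with $p+q\le1$. Let $y=p\mathbf 1_A+qx$ and $\phi(p,q)=\mathbb EF(y)$. All derivatives of $F$ are taken at $y$.

Apply Definition 2.1 with $\Omega=\{a,b\}$ and $S=R(y)\setminus\{a,b\}$, and take expectations:
$$\partial_{ab}F\le\kappa\bigl[(\partial_aF-y_b\,\partial_{ab}F)+(\partial_bF-y_a\,\partial_{ab}F)\bigr].$$
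For $a\in A$ we have $y_a\ge p$. So if $\partial_{ab}F\ge0$, then
$$\partial_{ab}F\le\kappa\bigl[\partial_aF+(\partial_bF-p\,\partial_{ab}F)\bigr].\tag{5}$$
If $\partial_{ab}F<0$, then (5) holds because its right side is nonnegative. Lemma 4.1 and (1) give
$$\mathbb E\sum_{a,b}\pi_{ab}(\partial_bF-p\,\partial_{ab}F)=\mathbb E\sum_{a,b}\pi_{ab}\,\partial_aF\le\mathbb E\sum_{a\in A}\partial_aF=\partial_p\phi.\tag{6}$$
Using Lemma 4.1 again, followed by (5) and (6),
$$\partial_q\phi-\partial_p\phi=p\,\mathbb E\sum_{a,b}\pi_{ab}\,\partial_{ab}F\le2\kappa p\,\partial_p\phi.$$
Follow the curve $q(p)=\int_p^1(1+2\kappa t)^{-1}dt\le1-p$. Along it, the derivative of $\phi$ is
$$\partial_p\phi-\frac{\partial_q\phi}{1+2\kappa p}\ge0.$$
Jensen's inequality gives $q(0)\ge1/(1+\kappa)=\hat\gamma$. Hence $\mathbb Ef(A)=\phi(1,0)\ge\phi(0,q(0))\ge F(\hat\gamma x)$.

The second inequality is a continuous form of the sampling lemma in [7]. Fix $\Omega\subseteq N$, and let $u(t)=F(t\mathbf 1_\Omega)$ and $S=R(t\mathbf 1_\Omega)$. Then
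$$(1-t)u'(t)=\mathbb E\sum_{j\in\Omega\setminus S}f_S(j)\ge\hat\gamma\,(f(\Omega)-u(t)).$$
Since $u(0)\ge0$, this gives $u(t)\ge(1-(1-t)^{\hat\gamma})f(\Omega)$. Average over $\Omega=R(x)$ and set $t=\hat\gamma$. □

**Proof of Lemma 4.6.** Let $U=\{j:x_j>\frac12\}$. Obtain the monotone multilinear function $G$ from $F$ by fixing each coordinate $j\notin U$ at $x_j$. For $0\le p\le\frac12$, put
$$y=p\mathbf 1_A+(1-2p)x+p\mathbf 1_N.$$
Lemma 4.1 gives
$$\frac d{dp}\mathbb EG(y)=\mathbb E\sum_{j\in N}s_j\,\partial_jG(y)-p\,\mathbb E\sum_{a,b}\pi_{ab}\,\partial_{ab}G(y).$$
If $b\notin U$, then $\partial_{ab}G=0$. If $b\in U$, then $y_b\ge\frac12$, and $\partial_aG-y_b\,\partial_{ab}G\ge0$ by monotonicity. In both cases $\partial_{ab}G\le2\,\partial_aG$. By (1) and $2p\le1$, the derivative above is nonnegative.

At $p=0$ we have $G(y)=F(x)$, and at $p=\frac12$ we have $G(y)\le F(\bar y)$. □

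**Proof of Lemma 4.7.** Let $C=\ln4$. Given $A$, draw independent Poisson variables $Z_{ab}$ with means $C\pi_{ab}$, and put
$$\Omega=A\cup\Bigl\{b\notin A:\sum_aZ_{ab}>0\Bigr\}.$$
The elements $b\notin A$ belong to $\Omega$ independently, with probabilities $1-4^{-x_b}\ge\min\{x_b,\frac12\}$. By Lemma 4.6, $\mathbb Ef(\Omega)\ge F(x)$.

Call $a\in A$ *idle* if $\sum_bZ_{ab}=0$. Given $A$, these events are independent and have probabilities $4^{-s_a}\ge\frac14$. Fix $0<p\le\frac14$. Form $S$ by keeping each idle $a$ independently with probability $p\,4^{s_a}$. Given $A$, the set $S$ is distributed as $R(p\mathbf 1_A)$.

Let $\psi(p)=\mathbb EF(p\mathbf 1_A)$. Since $S\subseteq\Omega$, Definition 2.1 gives
$$\hat\gamma\,(F(x)-\psi(p))\le\mathbb E\sum_{a\in A\setminus S}f_S(a)+\mathbb E\sum_{a,b}Z_{ab}\,f_S(b).$$
The first term on the right equals $(1-p)\psi'(p)$.

For the second term, $Z_{ab}>0$ forces $a\notin S$, and $S-a$ is independent of $Z_{ab}$ given $A$. Thus
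$$\mathbb E[Z_{ab}f_S(b)\mid A]=C\pi_{ab}\,\mathbb E[f_{S-a}(b)\mid A]=C\pi_{ab}\,(\partial_bF-p\,\partial_{ab}F)(p\mathbf 1_A).$$
By (6) with $q=0$, the second term is at most $C\psi'(p)$. Therefore
$$\psi'(p)\ge\frac{\hat\gamma}{1+C}\,(F(x)-\psi(p))\qquad\text{for }0<p\le\tfrac14.$$
Since $\psi(0)\ge0$ and $4(1+C)<10$,
$$\mathbb Ef(A)\ge\psi(\tfrac14)\ge\bigl(1-e^{-\hat\gamma/10}\bigr)F(x)\ge\frac{\hat\gamma}{10+\hat\gamma}F(x)\ge\frac{\hat\gamma}{11}F(x).\qquad\square$$
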